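# History-Dependent Data Makes Sparse Model Selection Computationally Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bounds for the Lasso remain valid when actions depend on earlier rewards. Their width scales as $\kappa^{-2}$, where $\kappa^2$ is the smallest eigenvalue of the normalized Gram matrix. On a fixed design, thresholded least squares improves this to $\kappa^{-1}$, and exhaustive search keeps the better rate under history dependence. We show that polynomial-time estimators cannot, assuming that sparse PCA with a negative spike is hard. With $s$ relevant features out of $p$, the better of the Lasso and ordinary least squares is optimal among efficient estimators, up to subpolynomial factors, whenever $\kappa^2\ge 1/s$ or $p\le s^2$. The hard instances have more samples than features and i.i.d. Gaussian noise, and they become easy if the noise is redrawn. The proof uses a Brownian bridge to turn one sample into many rounds of exactly valid regression data.

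## 1 Introduction

Model selection in a bandit problem must work with data whose collection depended on past rewards. Kassraie et al. (2023) handle this with a confidence sequence for the group Lasso that holds for every predictable design (their Theorem 3). At time $t$ its width is of order $1/(\sqrt t\,\kappa_t^2)$, where $\kappa_t^2$ is a restricted eigenvalue of the normalized Gram matrix.

The power of $\kappa_t$ matters, because a learner with small regret explores less and less. Their algorithm, ALExp, ensures $\kappa_t^2\gtrsim t^{-1/4}$, so the Lasso contributes $n^{3/4}$ to its regret bound. The agent that knows the correct model has width $1/(\sqrt t\,\kappa_t)$ on the same data, and contributes only $n^{5/8}$.

For a fixed design of full rank, the extra factor $1/\kappa$ is easy to remove: compute least squares and threshold its coordinates (Pathak and Ma, 2024). Under history dependence, one can remove it by fitting every model. That is infeasible when the models are all $\binom ps$ subsets of $p$ features, as in the experiments of Kassraie et al., and $s$ grows. *Can an efficient estimator attain the offline rate on history-dependent data?*

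We show that it cannot, under a hardness assumption from the sparse regression literature (Theorem 2). History dependence costs only logarithmic factors statistically, but it costs a polynomial factor computationally. The Lasso is suboptimal offline, yet in a range of parameters it is the best efficient estimator once the design may react to the rewards. To our knowledge, this is the first computational separation between predictable and fixed designs in linear regression.

**Table 1.** Squared estimation error from $n>p$ samples, ignoring subpolynomial factors.

| Estimator | Design | Efficient | Squared error |
|---|---|---|---|
| Thresholded least squares | oblivious | ✓ | $s/(n\kappa^2)$ |
| Best subset | predictable | ✗ | $s/(n\kappa^2)$ |
| Lasso | predictable | ✓ | $s/(n\kappa^4)$ |
| Least squares | predictable | ✓ | $p/(n\kappa^2)$ |
| Any (conditional lower bound, ours) | predictable | ✓ | $\frac{s}{n\kappa^2}\min\{\kappa^{-2},\,p/s,\,s\}$ |

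## 2 Related Work

Lai and Wei (1982) showed that feedback from past noise into the design can make least squares inconsistent. Khamaru et al. (2021) and Lin et al. (2023) quantify the cost of adaptivity for a single coefficient, whose squared error can grow by a factor of the dimension. This explains why the usual analysis of thresholded least squares fails. These limits are statistical, and they leave room for other efficient estimators that exploit sparsity. Our construction is inspired by the example of Lai and Wei. The new requirement is that the feedback can be simulated without knowing the parameter.

For non-adaptive designs, Zhang et al. (2014) and Gupte et al. (2024) give hardness results for prediction with a sparse output. Lin et al. (2026) bound the output sparsity achievable in terms of the condition number. Closest to us, Buhai et al. (2024) and Kelner et al. (2024) reduce negative-spike sparse PCA to prediction with an arbitrary output, building on Bresler et al. (2018). We use their assumption, and their idea of treating one coordinate as a response. Their instances have i.i.d. rows and fewer samples than features. We study designs of full rank, where the non-adaptive problem has no polynomial gap.

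Chen et al. (2026) separate oblivious and adaptive models of variable selection in a different sense. There, the signal and noise may be chosen after the design, and the separation concerns sample size for $\ell_\infty$ recovery. Here, every noise variable is Gaussian and independent of the past.

## 3 Problem Setting

In round $t$ an action $x_t\in[-1,1]^p$ is played, and the reward is $y_t=\langle x_t,\theta\rangle+\varepsilon_t$. The support $S$ of $\theta$ has at most $s$ elements.

The design is **predictable** if each $\varepsilon_t\sim N(0,1)$ is independent of $(x_1,\dots,x_t,\varepsilon_1,\dots,\varepsilon_{t-1})$. It is **oblivious** if, in addition, the whole action sequence is independent of the whole noise sequence. As in Theorem 3 of Kassraie et al., the law of the design is otherwise arbitrary. It is unknown to the estimator and may vary with $\theta$.

Let $\Phi_t$ have rows $x_1,\dots,x_t$, and put $V_t=\Phi_t^\top\Phi_t$ and $\kappa_t^2=\lambda_{\min}(V_t)/t$. Restricted eigenvalues are at least $\kappa_t^2$, so our lower bounds also apply to guarantees stated in terms of them. An instance is **admissible** for $(n,p,s,\kappa)$ if it is predictable and $\mathbb P(\kappa_n\ge\kappa)\ge1-1/n$.

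A procedure receives these four parameters and $n$ rounds of data. A *selector* returns a set $\hat S\subseteq[p]$, an *estimator* returns any vector $\hat\theta\in\mathbb R^p$, and an *agent* returns an action $\hat x\in[-1,1]^p$. A procedure is *efficient* if it runs in randomized polynomial time on every input. As usual in such reductions, we allow real arithmetic and Gaussian sampling.

Let $\mathcal S_{k,m}$ be the set of vectors in $\mathbb R^m$ with exactly $k$ non-zero entries, each equal to $\pm k^{-1/2}$. For $v\in\mathcal S_{k,m}$, define
$$P_v=N\Big(0,\;I_{m+1}-\frac{ww^\top}{k+2}\Big),\qquad w=(-1,\sqrt k\,v).$$

**Assumption 1** (Negative-Spike Sparse PCA). Fix any $\delta_0\in(0,0.1]$, let $m=\lfloor k^{2-\delta_0}\rfloor$, and draw $v$ uniformly from $\mathcal S_{k,m}$. No polynomial-time test distinguishes $o(m)$ i.i.d. samples of $P_v$ from as many samples of $N(0,I_{m+1})$, with error probability $o(1)$ as $k\to\infty$.

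This is a special case of Assumption 1.4 of Buhai et al. (2024), at the spike strength used in their reduction. They support it with low-degree and statistical query lower bounds. Kelner et al. (2024) give independent low-degree evidence.

## 4 Method

Write a sample of $P_v$ as $(z_0,g)$ with $g\in\mathbb R^m$, and put $a=z_0\sqrt{(k+2)/(k+1)}$. The covariance matrix gives
$$g=g^\perp+\omega\,\xi\,v,\qquad \omega^2=\frac{2}{k+2},\qquad \rho:=\mathbb E[a\xi]=\sqrt{\frac{k}{2(k+1)}}\ge\frac12. \tag{1}$$
Here $a$ and $\xi$ are standard Gaussians, and $g^\perp\sim N(0,I-vv^\top)$ is independent of both. Regressing $a$ on $g$ is a sparse problem, but $o(m)$ samples give a singular Gram matrix. We need to create further rows with correctly distributed rewards, without knowing $v$.

To see how feedback makes this possible, suppose for a moment that $a=\xi$. Draw $u\sim N(0,I_m)$ and $e\sim N(0,1)$, and report two rounds:
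$$x_1=g+\omega u,\quad y_1=2\omega a,\qquad\qquad x_2=g,\quad y_2=\omega a+\sqrt2\,\omega e.$$
The first residual is $y_1-\langle x_1,v\rangle=\omega(a-\langle u,v\rangle)$. It is independent of $\langle x_1,v\rangle=\omega(a+\langle u,v\rangle)$, and also of the rest of $x_1$. The second residual is fresh noise with the same variance. Both rounds therefore follow the linear model with parameter $v$. The only feedback is that $x_2=g^\perp+(y_1/2)v$ depends on the first reward. We have obtained two rows from one sample, and the added direction $u$ carries no information.

Algorithm 1 produces $L$ rows from one sample and allows $\rho<1$. It makes the mean rewards follow a random walk, and reports the *endpoint* of that walk, plus noise, in every round. The gap between the endpoint and the current position is independent of the past, so it can serve as part of the reward noise.

**Algorithm 1** (Episode). *Input:* a sample $(z_0,g)$ and a length $L\ge2$. Put $T=L+1$.

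1. For $t,t'\in[L]$, let $K_{tt'}=\min(t,t')-tt'/T$ and $W_{tt'}=T/\rho^2-\max(t,t')$.
2. Draw a Brownian bridge $b_1,\dots,b_L\in\mathbb R^m$, whose $m$ coordinate paths are independent $N(0,K)$ vectors.
3. Independently draw $e\sim N(0,\,4T^2I_L-W)$.
4. For $t=1,\dots,L$, output
$$x_t=\frac{t}{\sqrt T}\,g+\omega b_t,\qquad y_t=\omega\Big(\frac{\sqrt T}{\rho}\,a+e_t\Big).$$

## 5 Main Results

Fix rational exponents $0<\alpha<\beta<1$ and $0<\gamma<1$, and set
$$s=\lfloor n^\alpha\rfloor,\qquad p=\lfloor n^\beta\rfloor,\qquad\kappa^2=n^{-\gamma},\qquad \Gamma=n^{\min\{\gamma,\,\beta-\alpha,\,\alpha\}}\asymp\min\{\kappa^{-2},\,p/s,\,s\}. \tag{2}$$
We first state the result informally. Theorem 7 gives the exact quantifiers.

**Theorem 2** (Price of History Dependence, Informal). *Under Assumption 1, for every $\eta>0$, every efficient estimator suffers*
$$\|\hat\theta-\theta\|_2^2\ \ge\ \frac{s}{n\kappa^2}\cdot\Gamma^{1-\eta}$$
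*on some admissible instance. Moreover, even if all non-zero coefficients exceed $\Gamma^{(1-\eta)/2}/(\sqrt n\,\kappa)$ in magnitude, no efficient selector with $s\Gamma^{1-\eta}$ guesses always finds a constant fraction of the support. Likewise, no efficient agent always earns a constant fraction of the optimal reward.*

The comparison is with the following bounds. They are standard, and Appendix A includes their proofs.

**Proposition 3** (Anytime Upper Bounds). *Let $\delta\in(0,1)$ and $\ell_t=\log(4pt^2/\delta)$. Each bound below on $\|\hat\theta_t-\theta\|_2^2$ holds with probability at least $1-\delta$, simultaneously for all $t$ with $t\kappa_t^2\ge1$.*

- *(a) Oblivious design, thresholded least squares: $8s\ell_t/(t\kappa_t^2)$.*
- *(b) Predictable design, best subset of size $s$: $48s\ell_t/(t\kappa_t^2)$.*
- *(c) Predictable design, least squares: $6p\ell_t/(t\kappa_t^2)$.*
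- *(d) Predictable design, Lasso: $72s\ell_t/(t\kappa_t^4)$.*

If $\kappa^2\ge1/s$ or $p\le s^2$, then $\Gamma\asymp\min\{\kappa^{-2},p/s\}$, and Theorem 2 matches the smaller of (c) and (d). Otherwise it gives a gap of nearly $s$, and we do not determine the exact rate.

One might therefore hope for an efficient estimator with squared error $\mathrm{poly}(s)/(n\kappa^2)$ for all $\kappa$. Our second result shows what this would entail, and it does not use Assumption 1. In *smoothed sparse recovery*, we are given
$$g_i=\bar g_i+\nu z_i\quad\text{and}\quad a_i=\langle g_i,v\rangle,\qquad i=1,\dots,N.$$
Here $v$ is an arbitrary $s$-sparse unit vector, the vectors $\bar g_i\in[-\frac12,\frac12]^p$ are arbitrary, and the $z_i\sim N(0,I_p)$ are independent.

**Theorem 4** (Improving on Least Squares). *Let $D=D(p,s)$ be known, with $1\le D=o(p/\log p)$. Suppose that for every $n$ and $\kappa$ with $n\kappa^2\ge1$, an efficient estimator attains*
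$$\|\hat\theta-\theta\|_2^2\le \frac{D\log n}{n\kappa^2}$$
*with probability at least $0.9$ on every admissible instance. Then, for each fixed $c\ge1$ and $\nu=p^{-c}$, a polynomial-time algorithm solves smoothed sparse recovery to $\ell_2$ error $0.1$, with probability $0.9-o(1)$, from $N=O(\sqrt{pD\log p})$ measurements.*

Any $D=p^{1-\Omega(1)}$ would thus give efficient recovery from $p^{1-\Omega(1)}$ measurements, for a worst-case matrix after a tiny perturbation. We know of no such algorithm for growing $s$ and arbitrary real coefficients. Buhai et al. (2024) and Kelner et al. (2024) discuss the same obstacle for Gaussian designs.

### 5.1 Proof Sketch

**Valid rounds.** Each episode follows the linear model exactly (Lemma 5). The bridges alone make the Gram matrix non-singular once there are about $16m/L$ episodes (Lemma 6). Taking $L$ polylogarithmic keeps this number well below $m$. The normalized eigenvalue is of order $\omega^2\asymp1/k$, and the coefficients have size about $\sqrt{m/k}\approx\sqrt k$ in units of the offline standard error.

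**General parameters.** We take $k\approx\Gamma$ and place about $s/k$ such problems on disjoint blocks of features. A Hadamard matrix mixes their rounds. This gives any desired $n$, while keeping the actions bounded and the noise i.i.d. (Lemma 8).

**From weak success to a test.** We hide the given samples in a random block, after a random signed permutation, and simulate the other blocks. By symmetry, any constant advantage is shared equally among the coordinates in the support of $v$. Polylogarithmically many repetitions then reveal that support.

### 5.2 Discussion

**Source of the difficulty.** Keep the matrix and parameter of a hard instance, and redraw the noise. By Proposition 3(a), the offline rate is then attained efficiently. The matrix and the noise each have the same law as before, so the difficulty comes entirely from their coupling. The construction needs only $O(\log^3n)$ batches of feedback.

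**Virtual regret.** Kassraie et al. evaluate an agent by the regret of its suggestions on data collected by others. Take $\gamma=1/4\le\min\{\alpha,\beta-\alpha\}$, and extend a hard instance by $n$ rounds with $x_t=0$. Apply Theorem 7(iii) to an agent's average suggestion in these rounds. Its expected virtual regret there is at least $sn^{3/4-\eta/8}$ if it is efficient.

Suggesting $\operatorname{sign}(\hat\theta_n)$ costs at most $2\sqrt s\,\|\hat\theta_n-\theta\|_2$ per round. With high probability, this totals $\tilde O(sn^{3/4})$ for the Lasso and $\tilde O(sn^{5/8})$ for best subset. In this setting, the two exponents from the introduction are separated by computation.

**Forced exploration.** Kassraie et al. suggest that forced exploration might be replaced by the eigenvalue growth $\lambda_{\min}(V_n)\gtrsim\sqrt n$, which Banerjee et al. (2023) establish for low-regret algorithms on curved action sets. Statistically, such growth suffices to estimate coefficients to root mean square error $\tilde O(n^{-1/4})$. However, take $\gamma=1/2$ and $\beta=2\alpha$, with $\alpha$ close to $1/2$. For any $\zeta>0$, Theorem 7 then gives instances in which coefficients larger than $n^{-\zeta}$ cannot be found efficiently.

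An efficient method for large subset classes must therefore use more than the eigenvalue bound. Labelled random rounds are enough, since the Lasso can be run on those rounds alone, as in Hao et al. (2020).

**Scope.** Our hard designs depend on $\theta$. The results limit procedures that must be valid for every predictable design, such as general confidence sequences or agents that read another policy's log. They are not regret lower bounds for ALExp, or for any learner that chooses its own actions.

## 6 Conclusion

Under Assumption 1, history dependence creates a computational gap in a regression problem that is efficiently solvable offline. When $\kappa^2\ge1/s$ or $p\le s^2$, we determined its size up to subpolynomial factors. Two questions remain open: the exact efficient rate outside this range, and whether a gap persists when the design comes from a known policy that observes only past actions and rewards.

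## A Time-Uniform Upper Bounds

**Proof of Proposition 3.** Write $\Delta=\hat\theta_t-\theta$, and let $y$ and $\varepsilon$ be the reward and noise vectors up to time $t$. Note that $\sum_t2pe^{-\ell_t}\le\delta$.

*Part (a).* Given the design, each coordinate of the least squares error is centered Gaussian with variance at most $1/(t\kappa_t^2)$. By a union bound over coordinates and times, all these errors are at most $h_t=\sqrt{2\ell_t/(t\kappa_t^2)}$ in magnitude. Set every estimate of magnitude at most $h_t$ to zero. The error is then zero off $S$, and at most $2h_t$ on each coordinate of $S$.

*Parts (b) and (c).* For non-empty $A\subseteq[p]$, let $\Phi_A$ contain the columns of $\Phi_t$ in $A$, and put $V_A=\Phi_A^\top\Phi_A$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta_A$, for all $t$,
$$\|\Phi_A^\top\varepsilon\|^2_{(I+V_A)^{-1}}\le\log\det(I+V_A)+2\log(1/\delta_A).$$
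Take $\delta_A=\delta(2p)^{-|A|}$, which sums to at most $\delta$. Since $\det(I+V_A)\le(1+t)^{|A|}$, the right side is at most $3|A|\ell_t$.

When $t\kappa_t^2\ge1$ we have $I+V_A\preceq2V_A$. The projection $\mathsf P_A$ onto the range of $\Phi_A$ therefore satisfies $\|\mathsf P_A\varepsilon\|^2\le6|A|\ell_t$. For least squares, $\Phi_t\Delta=\mathsf P_{[p]}\varepsilon$. For best subset, optimality gives $\|\Phi_t\Delta\|^2\le2\langle\varepsilon,\Phi_t\Delta\rangle$, so $\|\Phi_t\Delta\|\le2\|\mathsf P_A\varepsilon\|$ for some $|A|\le2s$. Both claims follow from $\|\Phi_t\Delta\|^2\ge t\kappa_t^2\|\Delta\|^2$.

*Part (d).* The Lasso minimizes $t^{-1}\|y-\Phi_t\theta'\|^2+2\lambda_t\|\theta'\|_1$ over $\theta'$, with $\lambda_t=\sqrt{8\ell_t/t}$. Each coordinate of $\Phi_t^\top\varepsilon$ is sub-Gaussian with variance proxy $t$. Hence $\|\Phi_t^\top\varepsilon\|_\infty\le t\lambda_t/2$ for all $t$, with probability at least $1-\delta$. On this event, optimality gives
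$$\kappa_t^2\|\Delta\|_2^2\le\lambda_t\|\Delta\|_1+2\lambda_t\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le3\lambda_t\sqrt s\,\|\Delta\|_2.\qquad\blacksquare$$

## B Results on Episodes

We show that Algorithm 1 produces valid rounds, and then that a few episodes give a Gram matrix of full rank.

**Lemma 5** (Exact Simulation). *Algorithm 1 is well defined. If its input has law $P_v$, then each $\varepsilon_t=y_t-\langle x_t,v\rangle$ has law $N(0,4T^2\omega^2)$ and is independent of $(x_1,\dots,x_t,\varepsilon_1,\dots,\varepsilon_{t-1})$.*

*Proof.* Put $Z_t=t\xi/\sqrt T+\langle b_t,v\rangle$ for $t\le L$, and $Z_T=\sqrt T\xi$. Since $\|v\|_2=1$, the definition of $K$ gives $\operatorname{Cov}(Z_t,Z_{t'})=\min(t,t')$ for all $t,t'\le T$. By (1), $\langle x_t,v\rangle=\omega Z_t$.

Write $a=\rho\xi+\sqrt{1-\rho^2}\,\xi'$, where $\xi'$ is a standard Gaussian independent of $g$ and the bridge. Then
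$$\varepsilon_t/\omega=(Z_T-Z_t)+\sqrt{T(\rho^{-2}-1)}\;\xi'+e_t. \tag{3}$$
The sum of the first two terms has covariance
$$T-\max(t,t')+T(\rho^{-2}-1)=W_{tt'}.$$
Thus $W\succeq0$, and $\operatorname{tr}W\le LT/\rho^2\le4T^2$. It follows that $4T^2I-W$ is a covariance matrix, and that $\operatorname{Cov}(\varepsilon)=4T^2\omega^2I$.

The components of the actions orthogonal to $v$ are functions of $g^\perp$ and the vectors $(I-vv^\top)b_t$. They are independent of every term in (3). For $t'\le t$, the component along $v$ satisfies $\operatorname{Cov}(\varepsilon_t,Z_{t'})=\omega(t'-t')=0$. So $\varepsilon_t$ is uncorrelated with all the listed variables. Everything is jointly Gaussian, which gives independence. $\blacksquare$

We use the following bound of Davidson and Szarek (2001, Theorem II.13). If $G$ is an $m'\times m$ standard Gaussian matrix with $m'\ge m$, then for $u>0$,
$$\mathbb P\big(\sigma_{\min}(G)\le\sqrt{m'}-\sqrt m-u\big)\le e^{-u^2/2}. \tag{4}$$

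**Lemma 6** (Minimum Eigenvalue). *Run $N$ episodes on arbitrary inputs with independent bridges, where $N(L-1)\ge16m$. The Gram matrix $V$ of their $NL$ actions satisfies $\lambda_{\min}(V)\ge\omega^2m$ with probability at least $1-e^{-m/2}$.*

*Proof.* The inverse of $K$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Hence $K\succeq I/4$. Choose $Q\in\mathbb R^{L\times(L-1)}$ with orthonormal columns orthogonal to $(1,2,\dots,L)$, rotated so that $Q^\top KQ$ is diagonal. Its diagonal entries are at least $1/4$.

Let $X\in\mathbb R^{L\times m}$ hold the actions of one episode. Then $X^\top X\succeq(Q^\top X)^\top(Q^\top X)$, and multiplication by $Q^\top$ removes the term containing $g$. The rows of $Q^\top X$ are therefore independent isotropic Gaussians, with variance at least $\omega^2/4$ per coordinate.

Summing over episodes gives $V\succeq(\omega^2/4)G^\top G$ for a standard Gaussian $N(L-1)\times m$ matrix $G$. Apply (4) with $u=\sqrt m$. $\blacksquare$

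## C Proof of the Lower Bound

**Theorem 7** (Price of History Dependence, Formal). *Suppose Assumption 1 holds. Fix the exponents in (2) and a rational $\eta\in(0,0.1]$. For all large $n$, there is a family $\mathcal I_n$ of admissible instances with $s/2\le|S|\le s$, in which all non-zero coefficients have the same known magnitude $\mu$, and*
$$\mu^2\ge\frac{32\,\Gamma^{1-\eta}}{n\kappa^2}.$$
*For each efficient procedure below, there are infinitely many $n$ for which the stated inequality holds on some instance of $\mathcal I_n$.*

- *(i) For a selector with $|\hat S|\le s\Gamma^{1-\eta}$: $\ \mathbb E|\hat S\cap S|\le\eta|S|$.*
- *(ii) For an estimator: $\ \mathbb P\big(\|\hat\theta-\theta\|_2^2\le s\Gamma^{1-\eta}/(n\kappa^2)\big)\le2\eta$.*
- *(iii) For an agent: $\ \mathbb E\langle\hat x,\theta\rangle\le\eta\|\theta\|_1$.*

### C.1 Construction of the Instances

Throughout, $n$ is sufficiently large. Set
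$$k=\lfloor\Gamma^{1-\eta/4}\rfloor,\qquad m=\lfloor k^{2-\eta/4}\rfloor,\qquad L=\lceil\log^3k\rceil,\qquad N=\Big\lceil\frac{16m}{L-1}\Big\rceil.$$
There are $J=\lceil p/m\rceil$ blocks of features, of which $B=\lfloor s/k\rfloor$ are active. Let $r$ be the largest power of two with $rNL\le n$. Since $k=o(\Gamma)$ and $p=o(n)$,
$$\frac s2\le Bk\le s,\qquad Bm\le sk\le p,\qquad NL\le20m,\qquad r\ge\frac n{40m}\ge J,\qquad \frac mk\ge\Gamma^{1-\eta/2}. \tag{5}$$
Let $H\in\{\pm1\}^{r\times r}$ be the Sylvester–Hadamard matrix, so that $H^\top H=HH^\top=rI$. Put
$$c_x=\kappa\sqrt{\frac{n}{r\omega^2m}},\qquad c_y=\frac1{2T\omega\sqrt r}.$$

Fix $v_1,\dots,v_B\in\mathcal S_{k,m}$, and generate the following objects independently.

- For each $j\le B$, run $N$ episodes on independent samples of $P_{v_j}$. Call the outputs $(x^j_{it},y^j_{it})$, for $i\in[N]$ and $t\in[L]$.
- For each $B<j\le J$, obtain actions $x^j_{it}$ from $N$ episodes with input zero.
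- For each $B<j\le r$, draw the rewards $y^j_{it}$ i.i.d. from $N(0,4T^2\omega^2)$.

For $(t,i,q)\in[L]\times[N]\times[r]$, in lexicographic order, report the round
$$x=c_x\big(H_{q1}x^1_{it},\dots,H_{qJ}x^J_{it}\big),\qquad y=c_y\sum_{j=1}^rH_{qj}\,y^j_{it}, \tag{6}$$
keeping the first $p$ coordinates of $x$. Fill any remaining rounds with $x=0$ and $y\sim N(0,1)$. The rotation in (6) is a form of Gaussian cloning (Brennan et al., 2018). It uses $v_j$ only through the samples of $P_{v_j}$.

**Lemma 8** (Admissibility). *With probability $1-o(1/n)$, these data coincide with the data of an admissible instance with parameter $\theta=(c_y/c_x)(v_1,\dots,v_B,0,\dots,0)$. Its non-zero coefficients satisfy the bound on $\mu$ in Theorem 7.*

*Proof.* **Step 1: Noise.** Put $\varepsilon^j_{it}=y^j_{it}-\langle x^j_{it},v_j\rangle$ for $j\le B$, and $\varepsilon^j_{it}=y^j_{it}$ otherwise. The residual in round $(t,i,q)$ is $c_y\sum_jH_{qj}\varepsilon^j_{it}$.

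Fix $t$. By Lemma 5 and the independence of the episodes, the variables $(\varepsilon^j_{it})_{i,j}$ are i.i.d. $N(0,4T^2\omega^2)$. They are jointly independent of the actions with first index at most $t$ and the residuals with first index below $t$. Since $H/\sqrt r$ is orthogonal, the residuals with first index $t$ are i.i.d. $N(0,1)$ and have the same independence property. This proves predictability.

**Step 2: Eigenvalue.** Let $V^j$ be the Gram matrix of block $j$. The columns of $H$ are orthogonal, so $V_n$ is a principal submatrix of $c_x^2r\operatorname{diag}(V^1,\dots,V^J)$. By Lemma 6,
$$\lambda_{\min}(V_n)\ge c_x^2r\omega^2m=n\kappa^2,$$
except with probability $Je^{-m/2}=o(1/n)$.

**Step 3: Bounded actions.** Each entry of an action is centered Gaussian with variance at most $2Tc_x^2$. By (5) and $\kappa^2\le1/\Gamma$,
$$c_x^2\le20\kappa^2(k+2)=O(\Gamma^{-\eta/4}).$$
Some entry leaves $[-1,1]$ with probability at most $2np\exp(-1/(4Tc_x^2))=o(1/n)$. Clip every action to the cube, and recompute its reward using $\theta$ and the same residual. The resulting instance is still predictable, and it agrees with (6) outside this event. It is therefore admissible.

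**Step 4: Signal.** By (5), and because $T$ is polylogarithmic in $n$,
$$\mu^2=\frac{c_y^2}{kc_x^2}=\frac{m}{4T^2k\,n\kappa^2}\ge\frac{\Gamma^{1-\eta/2}}{4T^2\,n\kappa^2}\ge\frac{32\,\Gamma^{1-\eta}}{n\kappa^2}.\qquad\blacksquare$$

Let $\mathcal I_n$ consist of these admissible instances, over all choices of $v_1,\dots,v_B$.

### C.2 The Reduction

**Proof of Theorem 7.** Suppose that (i) or (iii) fails for some efficient procedure. The reverse inequality then holds on all of $\mathcal I_n$, for all large $n$. By Lemma 8, it holds on the unclipped data (6) with $\eta/2$ in place of $\eta$.

The sequence $\Gamma^{1-\eta/4}$ tends to infinity with increments below one. Every large $k$ therefore arises from some $n=\mathrm{poly}(k)$, and we use the least such $n$. We build a test that violates Assumption 1 with $\delta_0=\eta/4$.

**Step 1: One vote.** Take $N$ of the given samples. Draw a uniform block $j^\star\in[B]$ and a uniform $m\times m$ signed permutation matrix $\Pi$. Use the samples $(z_0,\Pi g)$ as the inputs of block $j^\star$. For every other $j\le B$, draw $v_j$ uniformly and simulate $P_{v_j}$. Form the data (6) and run the procedure.

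Let $f\in[-1,1]^m$ be block $j^\star$ of its output, where a set is represented by its indicator vector. The *vote* is $u=\Pi^\top f$ for an agent. For a selector, it is the entrywise absolute value of $\Pi^\top f$.

**Step 2: The mean vote.** Suppose the given samples have law $P_v$, and fix $v$. Given $\Pi$, the transformed samples have law $P_{\Pi v}$, and $\Pi v$ is uniform on $\mathcal S_{k,m}$. With $v_{j^\star}=\Pi v$, the index $j^\star$ is therefore independent of $\theta$, the data and the output.

Let $U$ be a signed permutation with $Uv=v$. Replace $\Pi$ by $\Pi U$ and each given $g$ by $U^\top g$. This preserves their joint law and leaves the data unchanged, but it replaces $\Pi^\top f$ by $U^\top\Pi^\top f$. So the law of $\Pi^\top f$ is invariant under all such $U$. These maps act transitively on the support of $v$ and on its complement, and the only vectors fixed by all of them are the multiples of $v$.

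For an agent, it follows that $\mathbb Eu=h\operatorname{sign}(v)$, where
$$h=\frac1k\,\mathbb E\langle f,\operatorname{sign}(v_{j^\star})\rangle=\frac{\mathbb E\langle\hat x,\theta\rangle}{Bk\mu}\ge\frac\eta2.$$
For a selector, $\mathbb Eu$ equals a constant $h_1$ on the support of $v$ and a constant $h_0$ off it. By (5),
$$h_1=\frac{\mathbb E|\hat S\cap S|}{Bk}\ge\frac\eta2,\qquad h_0\le\frac{s\Gamma^{1-\eta}}{B(m-k)}\le\frac{2k\,\Gamma^{1-\eta}}{m-k}=o(1).$$
In both cases, the entries of $\mathbb Eu$ have magnitude at least $\eta/2$ on the support and $o(1)$ elsewhere.

**Step 3: Recovering the support.** Average $R=\lceil\log^2k\rceil$ votes, using disjoint samples and fresh randomness. By Hoeffding's inequality, all $m$ averages lie within $\eta/5$ of their means, except with probability $2m\exp(-R\eta^2/50)=o(1)$. Let $A$ be the set of coordinates whose average exceeds $\eta/4$ in magnitude. Under $P_v$, we have $A=\operatorname{supp}(v)$ with probability $1-o(1)$.

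**Step 4: The test.** If $|A|\ne k$, answer "null". Otherwise take $100k$ fresh samples, and let $G$ be the matrix of their vectors $g$ restricted to $A$. Answer "planted" exactly when $\sigma_{\min}(G)\le5\sqrt k$.

Under the null, $G$ is standard Gaussian given $A$. By (4), $\sigma_{\min}(G)>8\sqrt k$ with probability at least $1-e^{-k/2}$. Under $P_v$ with $A=\operatorname{supp}(v)$, we have $\mathbb E\|Gv_A\|^2=100k\omega^2\le200$. Markov's inequality shows that the test answers "planted" with probability at least $1-8/k$.

The test runs in time $\mathrm{poly}(k)$ and has error probability $o(1)$. It uses $RN+100k=O(m/\log k)$ samples, which contradicts Assumption 1. This proves (i) and (iii).

**Step 5: Estimators.** Given $\hat\theta$, let $\hat S$ be the set of coordinates where its magnitude exceeds $\mu/2$. Return the empty set instead if there are more than $2s$ of them. Suppose that
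$$\|\hat\theta-\theta\|_2^2\le\frac{s\Gamma^{1-\eta}}{n\kappa^2},$$
and note that the right side is at most $|S|\mu^2/16$. Each misclassified coordinate contributes at least $\mu^2/4$ to the squared error, so there are at most $|S|/4$ of them. The size cap is then inactive, and $|\hat S\cap S|\ge3|S|/4$. On the instances that (i) provides for this selector, the displayed event has probability at most $4\eta/3$. This proves (ii). $\blacksquare$

## D Proof of the Reduction from Smoothed Recovery

**Proof of Theorem 4.** We again report the endpoint of a random walk, but now the simulation is approximate. Put
$$\tau=\frac{\nu}{p^2},\qquad \bar n=\frac{66p}{\tau^2},\qquad T=\Big\lfloor\sqrt{\frac{p}{100D\log\bar n}}\Big\rfloor,\qquad L=T-1,\qquad N=\Big\lceil\frac{16p}{L-1}\Big\rceil.$$
For large $p$ we have $2\le L\le p$, $NL\le33p$ and $N=O(\sqrt{pD\log p})$.

**Step 1: Episodes.** For each measurement $(g,a)$, draw $d_1,\dots,d_L\sim N(0,\tau^2I_p)$ and $e\sim N(0,T^2I-W')$ independently, where $W'_{tt'}=T-\max(t,t')$. Set
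$$x_t=g-(d_t+\dots+d_L),\qquad y_t=a+\tau e_t.$$
The residual is $\varepsilon_t=\langle d_t+\dots+d_L,v\rangle+\tau e_t$. Its first term has covariance $\tau^2W'$, and $\operatorname{tr}W'\le T^2$. So $e$ is well defined, and the residuals are i.i.d. $N(0,\tau^2T^2)$.

**Step 2: A nearby predictable process.** Consider the ideal process in which $g=\bar g+\nu z+d_1+\dots+d_L$, with $a=\langle g,v\rangle$ and the same formulas otherwise. There,
$$x_t=\bar g+\nu z+d_1+\dots+d_{t-1}.$$
Hence $\varepsilon_t$ is uncorrelated with $x_1,\dots,x_t$ and with the earlier residuals. By joint Gaussianity, it is independent of them.

Given the increments and $e$, the two processes differ only by a shift in the mean of $g$. Their Kullback–Leibler divergence over all $N$ episodes is therefore at most $NL\tau^2p/(2\nu^2)=O(p^{-2})$. By Pinsker's inequality, their total variation distance is $o(1)$.

**Step 3: Admissibility.** For $t<L$ we have $d_t=x_{t+1}-x_t$, so $\sum_{t<L}d_td_t^\top\preceq4\sum_tx_tx_t^\top$. By (4), the Gram matrix of all episodes is at least $\tau^2pI$, except with probability $e^{-p/2}$.

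Let $r$ be a power of two in $[\tau^{-2},2\tau^{-2})$. Apply (6) with one block of dimension $p$, with $c_x=1$ and $c_y=1/(\tau T\sqrt r)$, and with auxiliary rewards of variance $\tau^2T^2$. This gives $n=rNL\le\bar n$ rounds. Step 1 of Lemma 8 shows that the ideal process becomes predictable, with unit noise and parameter $\theta=c_yv$. Its eigenvalue bound is $n\kappa^2:=r\tau^2p\ge1$.

Each ideal action entry is a number in $[-\frac12,\frac12]$ plus a centered Gaussian of variance at most $2/p^2$. Clipping therefore changes the data with probability $o(1/n)$, and the clipped ideal instance is admissible.

**Step 4: Recovery.** Run the estimator on the simulated data. With probability $0.9-o(1)$,
$$\big\|\hat\theta/c_y-v\big\|_2^2\le\tau^2T^2r\cdot\frac{D\log n}{r\tau^2p}\le\frac{T^2D\log\bar n}{p}\le\frac1{100}.$$
Since $\bar n=\mathrm{poly}(p)$, the reduction runs in polynomial time. $\blacksquare$
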